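# Limits of Hyperplane-Bounded Dynamic Programming for Delivery Slot Pricing, with Matching Logarithmic Bounds under Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the upper bounds that dual dynamic programming computes for the pricing of $n$ delivery slots whose capacities lie between two and a constant. Methods such as the gradient-bounded algorithm of Lebedev, Goulart and Margellos rely on a minimum of $m$ hyperplanes per time step that satisfies the Bellman inequality. We bound what any choice of these hyperplanes can achieve. Whenever slots are substitutes, the resulting bound is at least a deterministic relaxation with reduced capacities, minus a term of order $\log m$ that depends neither on $n$ nor on the horizon. This order is exact for multinomial logit choice with slots of comparable popularity, provided that expected demand per slot is of constant order and stays a fixed margin below capacity minus one. In that case, for large $m$ and $n$, the best $m$ hyperplanes improve on the best single one by $\Theta(\min\{\log m,n\})$, while the optimal profit lies $\Theta(n)$ lower. For identical logit slots and any fixed demand per slot, exponentially many hyperplanes are needed to reach a sufficiently small constant relative error. Finally, in an example with a separable, concave value function, the best bound from any subexponential number of hyperplanes is asymptotically 11.8% too high.

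## 1 Introduction

Stochastic dual dynamic programming [15] replaces the value function of a dynamic program (DP) by an envelope of hyperplanes and adds one hyperplane per time step in each iteration. Lebedev, Goulart and Margellos [11] carry this idea over to discrete order-taking processes, and to delivery slot pricing in particular. Their algorithm refines the affine approximation of [19] and returns a deterministic upper bound on the expected profit. For submodular, concave extensible value functions, [11, Proposition 4] states that the bound is exact after $\bar t|X|$ iterations, where $\bar t$ is the horizon and $X$ the state space. Since $|X|$ is exponential in the number of slots, the practical question is how much a moderate number of well-chosen hyperplanes can achieve.

In this paper, we address this question for all rules of choosing hyperplanes at once. Let $U(m)$ be the best upper bound that $m$ hyperplanes per time step can establish through the Bellman inequality. For any choice model with substitutable slots, we prove a lower bound on $U(m)$ whose error term is logarithmic in $m$ and free of the dimension. For logit choice with comparable slots, bounded capacities and a fixed margin of spare capacity, a matching construction gives
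$$U(1)-U(m)=\Theta(\min\{\log m,n\})$$
for large $m$ and $n$. On average, doubling the number of hyperplanes therefore buys a constant amount, against a gap that is linear in $n$. For identical logit slots, we identify the limit of $U(m)$ for subexponential $m$ beyond the total capacity, and show that a constant relative gap remains at every fixed demand per slot. Hence the factor $|X|$ in the iteration bound cannot be improved to $|X|^{o(1)}$, even if a small fixed relative error is accepted. An example shows that submodularity and concave extensibility of the value functions do not remove this obstacle.

The closest earlier result concerns one hyperplane. Kunnumkal and Talluri [8] show that the affine bound of [1,20] is within a factor $1+1/c$ of the deterministic relaxation if all capacities are at least $c$. General iteration bounds for dual DP are exponential in the dimension [9,12,21], while the dimension-free bound of [2] is for deterministic problems and is doubly exponential in the horizon. Zhang and Sun [21] prove exponential lower bounds for their algorithms on instances constructed for that purpose. The lower bounds of [6,18] concern approximation of a value function over its whole domain. Here, only the bound at the initial state is assessed, the hyperplanes are arbitrary and the instances come from the standard slot pricing model. We are not aware of an earlier result that determines the order of the improvement as a function of $m$.

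The remainder is organised as follows. Section 2 states the model, and Section 3 defines the bounds that hyperplane methods can produce. Section 4 contains the main results and Section 5 an explicit example. Section 6 concludes. The longer proofs are in the Appendix.

*Notation:* We write $1_s$ for the $s$-th unit vector, $1_0$ for the zero vector and $\mathbf 1$ for the all-ones vector. The minimum $x\wedge y$, the positive part $x_+$ and vector inequalities are componentwise. The symbol $\mathbb 1(\cdot)$ is an indicator, and $\mathrm{Bin}(N,q)$ is a binomial random variable.

## 2 Problem statement

We use the slot pricing model of [11, Section 7], with the convention of [10] that an infinite price closes a slot. The slots are $S:=\{1,\dots,n\}$ and the time steps are $T:=\{1,\dots,\bar t\}$. The state counts the orders in each slot and lies in $X:=\{x\in\mathbb Z^n\mid 0\le x\le\bar x\}$, where $2\le\bar x_s\le c$ for an integer $c$.

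A decision is a price vector $d\in D:=([\underline d,\bar d]\cup\{\infty\})^n$. In one time step, an order for slot $s$ is placed with probability $p_s(d)$, and no order is placed with probability $p_0(d):=1-\sum_{s\in S}p_s(d)$. Each $p_s$ is continuous and vanishes when $s$ is closed. An order earns $r+d_s$, where $r+\underline d>0$, and we set $\bar r:=r+\bar d$. Let $g_s(d):=p_s(d)(r+d_s)$, read as zero for closed slots, and let $g:=\sum_{s\in S}g_s$.

Let $D(x)$ be the set of decisions that close every slot with $x_s=\bar x_s$, and write $x\oplus s:=(x+1_s)\wedge\bar x$. The value function is given by $V_{\bar t+1}:=0$ and $V_t:=\mathcal TV_{t+1}$, where
$$(\mathcal Tf)(x):=\max_{d\in D(x)}\Big\{g(d)+\sum_{s\in S\cup\{0\}}p_s(d)f(x\oplus s)\Big\}.\tag{1}$$
The constant delivery cost per order used in [11] is absorbed into $r$. This adds the same linear function to every value function and does not affect the number of hyperplanes.

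**Assumption 1.** If $d'$ is obtained from $d$ by closing some slots, then $p_s(d')\ge p_s(d)$ for every slot $s$ that remains open.

Assumption 1 says that slots are substitutes. It holds for random utility models, including the multinomial logit model
$$p_s(d)=\frac{\lambda v_s(d_s)}{1+\sum_{s'\in S}v_{s'}(d_{s'})},\qquad v_s(d_s):=\exp(\beta_c+\beta_s+\beta_dd_s),\tag{2}$$
where $\lambda\in(0,1]$, $\beta_d<0$ and $v_s(\infty)=0$. For statements about growing $n$, we use the following scaling.

**Assumption 2.** Customers choose according to (2), with $\lambda\bar t=\Lambda n$ and $\omega_-\le nv_s(\bar d)\le nv_s(\underline d)\le\omega_+$ for all $s\in S$. The positive numbers $\bar r,c,\Lambda,\omega_-,\omega_+$ do not depend on $n$.

Thus the expected number of customers per slot is fixed and the slots have comparable popularity. The arrival probability $\lambda$ may be arbitrarily small.

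## 3 Value function certificates

We first define the object that a hyperplane method computes.

**Definition 1.** An *$m$-certificate* is a sequence of functions $Q_t:X\to\mathbb R$ such that $Q_{\bar t+1}=0$, each $Q_t$ is the pointwise minimum of at most $m$ affine functions, and
$$Q_t\ge\mathcal TQ_{t+1}\ \text{ on }X,\text{ for all }t\in T.\tag{3}$$
We denote the infimum of $Q_1(0)$ over all $m$-certificates by $U(m)$.

Since $\mathcal T$ is monotone, (3) implies $Q_t\ge V_t$. Therefore $U(1)\ge U(2)\ge\dots\ge V_1(0)\ge0$, and $U(1)$ is the affine bound of [1,20].

**Lemma 1.** *Let $Q^0$ be a 1-certificate. For $i\ge1$, let $Q^i_{\bar t+1}:=0$ and $Q^i_t:=\min\{Q_t^{i-1},H^i_t\}$, where $H^i_t$ is affine and*
$$H_t^i\ge\mathcal TQ_{t+1}^i\ \text{ on }X.\tag{4}$$
*Then $Q^i$ is an $(i+1)$-certificate, so $Q_1^i(0)\ge U(i+1)$.*

**Proof.** By induction and monotonicity, $Q_t^{i-1}\ge\mathcal TQ_{t+1}^{i-1}\ge\mathcal TQ^i_{t+1}$. Together with (4), this gives (3). ∎

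Condition (4) is the usual validity requirement for cuts [4]. It follows from the inequality $H_t^i\ge\mathcal TQ_{t+1}^{i-1}$, by which the upper bound of [11, Proposition 1] is justified. The initialiser $\bar r\langle\mathbf 1,\bar x-x\rangle$ used there is a 1-certificate. Our lower bounds thus apply to every run of that algorithm with valid hyperplanes. They apply equally to any other choice of sample paths or slopes, however expensive it is to compute.

## 4 Certificate properties

### 4.1 Bounds for general choice models

For a probability distribution $\pi$ on $D$, let $p_s(\pi)$, $g_s(\pi)$ and $g(\pi)$ denote expectations under $\pi$. The deterministic relaxation [13] with $k$ time steps and capacities $b$ is
$$F_k(b):=\sup_\pi\{kg(\pi)\mid kp_s(\pi)\le b_s\text{ for all }s\in S\}.$$
We abbreviate $\varepsilon_m:=(\ln(2m)/n)^{1/3}$, which tends to zero if $m$ is subexponential in $n$.

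**Proposition 2.** *Under Assumption 1, the following hold for all $m\ge1$.*

*(i) For all $\delta\in(0,1)$,*
$$U(m)\ge F_{\bar t}\big((1-\delta)(\bar x-\mathbf 1)\big)-\frac{36\,\bar rc}{\delta^2}\ln(2m).\tag{5}$$

*(ii) For all $k\in T$,*
$$U(m)\ge F_k(\bar x-\mathbf 1)+V_{k+1}(\bar x-\mathbf 1)-7\varepsilon_m\bar rcn.\tag{6}$$

The proof evaluates the certificate along an artificial process in which few slots are full. Each slot jumps, at a random time, to one unit below its capacity. Actual orders may be deleted, and keeping one costs an amount proportional to its age. For a single hyperplane, the jumps compensate on average for these costs and deletions. Selecting the active hyperplane among $m$ candidates upsets this balance by only $O(\log m)$.

For equal capacities, (6) compares $U(m)$ with the relaxation at full capacity.

**Corollary 3.** *Under Assumption 1, if $\bar x=c\mathbf 1$ and $c$ divides $\bar t$, then for all $m\ge1$,*
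$$U(m)\ge\Big(1-\frac1{ec}\Big)F_{\bar t}(\bar x)-7\varepsilon_m\bar rcn.$$

**Proof.** Let $\pi$ be feasible for $F_{\bar t}(\bar x)$ and let $k:=(1-1/c)\bar t$. Then $F_k(\bar x-\mathbf 1)\ge kg(\pi)$. In the remaining $\bar t/c$ steps, draw decisions from $\pi$ in formula (A.1) of the Appendix. Since $p_s(\pi)\le c/\bar t$,
$$V_{k+1}(\bar x-\mathbf 1)\ge\sum_{s\in S}g_s(\pi)\sum_{i=0}^{\bar t/c-1}(1-p_s(\pi))^i\ge\Big(1-\frac1e\Big)\frac{\bar t}{c}\,g(\pi).$$
Substitute both estimates into (6) and take the supremum over $\pi$. ∎

The corresponding factor in [8], which covers general networks but only $m=1$, is $1-1/(c+1)$. Corollary 3 shows that a barrier of the same kind persists for all subexponential $m$.

### 4.2 Bounds under spare capacity

We next construct certificates for the logit model. They are separable, like the inventory-sensitive approximations of [14]. Define
$$\bar v:=\sum_{s\in S}v_s(\underline d),\qquad q_s:=\frac{\lambda v_s(\bar d)}{1+\bar v},$$
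so that $p_s(d)\ge q_s$ whenever slot $s$ is open.

**Proposition 4.** *In the model (2), for all $S'\subseteq S$ and $m\ge\prod_{s\in S'}\bar x_s$,*
$$U(m)\le\bar t\max_{d\in D}g(d)-\frac{\bar r}{1+\bar v}\sum_{s\in S'}\mathbb E\big(\mathrm{Bin}(\bar t,q_s)-\bar x_s\big)_+.\tag{7}$$

The bounds (5) and (7) match under the next assumption.

**Assumption 3.** For some $\delta\in(0,1)$ independent of $n$, a maximiser $d^*$ of $g$ satisfies $\bar tp_s(d^*)\le(1-\delta)(\bar x_s-1)$ for all $s\in S$.

For comparison, the no-order probability of 0.9951 at the lowest prices in [11, Section 7.2] corresponds to about two orders per slot on average, with a capacity of six.

**Corollary 5.** *Under Assumptions 2 and 3, there are positive constants $K_1,K_2,n_0$, depending only on $\bar r,c,\Lambda,\omega_\pm$ and $\delta$, such that for all $n\ge n_0$ and $m\ge c$,*
$$K_1\min\{\ln m,n\}\le U(1)-U(m)\le K_2\min\{\ln m,n\}.$$
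*Moreover, $K_1n\le U(1)-V_1(0)\le K_2n$.*

**Proof.** We first show that $U(1)=\bar tg(d^*)$. Constant functions give "$\le$". Conversely, let $p^*:=(p_s(d^*))_{s\in S}$. A 1-certificate satisfies $Q_t(x)\ge g(d^*)+Q_{t+1}(x+p^*)$ for all integer $x$ with $0\le x\le\bar x-\mathbf 1$. Both sides are affine, so this also holds for real $x$ in that box. Summing along $x=(t-1)p^*$ gives "$\ge$".

By Assumption 3, the first term on the right of (5) equals $U(1)$. The upper bounds now follow from (5) and $U(1)\le\bar r\Lambda n$.

For the lower bounds, note that $N\ge c+1$ and $Nq\ge\mu$ imply
$$\Pr(\mathrm{Bin}(N,q)>c)\ge\big(1-e^{-\mu/(2c+2)}\big)^{c+1}.\tag{8}$$
Indeed, the trials split into $c+1$ groups of size at least $N/(2c+2)$, and one success in each group suffices. Since $\bar t\ge\Lambda n$, $\bar tq_s\ge\Lambda\omega_-/(1+\omega_+)$ and $\bar v\le\omega_+$, each slot of $S'$ lowers (7) by at least a positive constant for large $n$. Take $|S'|=\min\{n,\lfloor\log_cm\rfloor\}$. The claim for $V_1(0)$ follows from $V_1(0)\le U(m)$ with $m\ge e^n$. ∎

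Closing any fixed fraction of the gap left by one hyperplane therefore takes $e^{\Omega(n)}=|X|^{\Omega(1)}$ iterations.

### 4.3 Bounds for identical slots

We now drop Assumption 3 and consider (2) with *identical slots*, meaning that $\bar x=c\mathbf 1$ and $v_s=v$ for all $s\in S$. Let
$$h(\gamma,\nu):=\max\big\{g(d)-\gamma(1-p_0(d))\ \big|\ d\in D\text{ has at most }\nu\text{ open slots}\big\}.$$
The *pooled* DP has the scalar state $y\in\{0,\dots,nc\}$. It is defined by $W_{\bar t+1}:=0$, $W_t(nc):=0$ and, for $y<nc$,
$$W_t(y):=W_{t+1}(y)+h\big(W_{t+1}(y)-W_{t+1}(y+1),\,\nu(y)\big),\qquad\nu(y):=\min\{n,nc-y\}.\tag{9}$$
It describes a firm that may move accepted orders freely between slots.

**Proposition 6.** *Consider the model (2) with identical slots.*

*(i) We have $U(nc)\le W_1(0)$, and $U(m)\ge W_1(0)-8\varepsilon_m\bar rcn$ for all $m\ge1$.*

*(ii) Under Assumption 2, there are positive constants $\eta,n_0$, depending only on $\bar r,c,\Lambda$ and $\omega_\pm$, such that $U(m)\ge(1+\eta)V_1(0)$ for all $n\ge n_0$ and $m\le e^{\eta n}$.*

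For fixed $\bar r$ and $c$, part (i) gives $U(m)=W_1(0)-o(n)$ whenever $nc\le m\le e^{o(n)}$. To first order, subexponentially many hyperplanes cannot use the fact that an order must stay in the slot that the customer chose.

## 5 Example

Consider a fixed price and independent demands. Let $r=1$, $\underline d=\bar d=0$, $\bar x=6\cdot\mathbf 1$ and $\bar t=12n$, and let $p_s(d)=p:=1/(2n)$ for every open slot. Assumption 1 holds. Keeping every slot open until it is full is optimal, so
$$V_t(x)=\sum_{s\in S}\mathbb E\min\{\mathrm{Bin}(\bar t+1-t,p),\,6-x_s\}.\tag{10}$$
Every $V_t$ is separable and concave, and hence submodular and concave extensible.

**Proposition 7.** *In this example, the following hold.*

*(i) If $n\to\infty$ and $\ln m=o(n)$, then*
$$\frac{U(m)}n\to6-\frac1e\approx5.632,\qquad\frac{V_1(0)}n\to6\Big(1-\frac{6^6e^{-6}}{6!}\Big)\approx5.036.$$

*(ii) An $m$-certificate with $Q_1(0)=V_1(0)$ exists if and only if $m\ge4^n$.*

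**Proof.** (i) The second limit is the Poisson limit of (10). Since $F_{\bar t}(\bar x)=6n$, Corollary 3 gives the lower bound for the first. For the upper bound, let $a_t:=1-(1-p)^{\min\{\bar t+1-t,\,2n\}}$ and
$$H_t(x):=a_t\langle\mathbf 1,\bar x-x\rangle+\tfrac12(10n+1-t)_+(1-a_t).$$
The difference $\mathcal TH_{t+1}-H_{t+1}$ equals $p(1-a_{t+1})$ times the number of slots that are not full. The difference $H_t-H_{t+1}$ equals $p(1-a_{t+1})$ times $n$ if $t\le10n$, and times $\langle\mathbf 1,\bar x-x\rangle$ otherwise. Hence $H$ is a 1-certificate, with $H_1(0)=(5+a_1)n$ and $a_1\to1-1/e$.

(ii) A concave function on $\{0,\dots,6\}$ is a minimum of four affine functions, so $V$ itself is a $4^n$-certificate. Conversely, suppose that $Q_1(0)=V_1(0)$. Along the optimal policy, $Q_t-V_t$ is a non-negative supermartingale starting at zero. Every state has positive probability at $t=6n+1$, so $Q_t=V_t$ on $X$ at this time. The summands in (10) are then strictly concave. An affine majorant of $V_t$ cannot be tight at two points of $\{0,2,4,6\}^n$, because it would lie below $V_t$ at their midpoint. Thus $m\ge4^n$. ∎

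The limits in (i) differ by 11.8%, and the first shows that the factor in Corollary 3 is attained for $c=6$. For the 17 slots considered in [11], an exact certificate in this example needs $4^{17}\approx1.7\times10^{10}$ hyperplanes.

## 6 Conclusions and future work

We bounded the accuracy that a minimum of hyperplanes can certify in delivery slot pricing. Under Assumptions 2 and 3, the gain over the affine bound is logarithmic in the number of hyperplanes until it reaches order $n$. For identical slots under Assumption 2 alone, a constant relative gap survives every subexponential number of iterations.

These results concern the upper bound, and they do not imply that the associated pricing policy is poor. Our constants are large, so Proposition 2 gives no numerical information for 17 slots. The barrier is also specific to a single minimum of hyperplanes in the order counts. Stored as a sum over slots, the certificate of Proposition 4 with $S'=S$ needs only $O(nc)$ numbers per time step. Separate envelopes for individual slots, or lifted states as in [22], are therefore natural routes to tighter bounds.

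We have not determined the exact order of $U(1)-U(m)$ when Assumption 3 fails. In particular, it remains open whether the error term in Proposition 6(i) can be made polylogarithmic in $m$ and $n$.

## A Appendix

### A.1 Auxiliary results

The three lemmas below adapt standard devices: closing unprofitable products (as in [17]), Lipschitz regularisation (as in [21]) and the exponential maximal inequality [3, Section 2.5].

Call $f:X\to\mathbb R$ *regular* if $0\le f(x)-f(x+1_s)\le\bar r$ whenever $x,x+1_s\in X$. A regular function satisfies $f(x)\le f(y)+\bar r\|(y-x)_+\|_1$ for all $x,y\in X$.

**Lemma 8.** *Under Assumption 1, for all $f:X\to\mathbb R$ and $x\in X$,*
$$(\mathcal Tf)(x)=\max_{d\in D}\Big\{\sum_{s:\,x_s<\bar x_s}g_s(d)+\sum_{s\in S\cup\{0\}}p_s(d)f(x\oplus s)\Big\}.\tag{A.1}$$
*If $f$ is regular, then so is $\mathcal Tf$. In particular, every $V_t$ is regular.*

**Proof.** For $d\in D(x)$, the expressions in braces in (1) and (A.1) agree. For any $d\in D$, the one in (A.1) equals
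$$f(x)+\sum_{s\text{ open, not full}}p_s(d)\,[r+d_s+f(x+1_s)-f(x)].$$
Close all full slots and all slots with a negative bracket. The new decision lies in $D(x)$, and by Assumption 1 the sum does not decrease. This proves (A.1).

Let $f$ be regular and let $x$ and $x':=x+1_s$ lie in $X$. Since $D(x')\subseteq D(x)$, (1) gives $(\mathcal Tf)(x)\ge(\mathcal Tf)(x')$. For the other inequality, fix $d$ and compare (A.1) at $x$ and $x'$ outcome by outcome. If the outcome is $s$ and $x'_s=\bar x_s$, the successor states coincide and the revenues differ by at most $\bar r$. Otherwise, the revenues coincide and the successors differ by $1_s$. Hence $(\mathcal Tf)(x)-(\mathcal Tf)(x')\le\bar r$. ∎

**Lemma 9.** *Under Assumption 1, $U(m)$ is unchanged if all affine functions in Definition 1 must have the form $b-\langle a,x\rangle$ with $a\in[0,\bar r]^n$.*

**Proof.** Define $f^\circ(x):=\min_{y\in X}\{f(y)+\bar r\|(y-x)_+\|_1\}$. The map $f\mapsto f^\circ$ is monotone, commutes with pointwise minima, fixes regular functions and satisfies $f^\circ\le f$.

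For $f(x)=b-\langle a,x\rangle$, the minimisation separates over coordinates. A minimiser is $y_s=0$ if $a_s<0$, $y_s=x_s$ if $0\le a_s\le\bar r$, and $y_s=\bar x_s$ if $a_s>\bar r$. So $f^\circ$ is affine, with each $a_s$ projected onto $[0,\bar r]$.

If $Q$ is an $m$-certificate, each $Q_t^\circ$ therefore has the required form and is regular. By Lemma 8, $\mathcal TQ^\circ_{t+1}$ is regular, and $\mathcal TQ^\circ_{t+1}\le\mathcal TQ_{t+1}\le Q_t$. Applying the map to both ends gives $\mathcal TQ^\circ_{t+1}\le Q^\circ_t$. Thus $Q^\circ$ is an $m$-certificate with $Q_1^\circ(0)\le Q_1(0)$. ∎

**Lemma 10.** *For $j=1,\dots,m$, let $Z^j$ be a sum of independent $[0,1]$-valued random variables, and let $\mu^j:=\mathbb EZ^j$. Dependence between different $j$ is arbitrary. For any random index $J$ and any $\theta\in(0,1]$,*
$$(1-\theta)\mathbb E\mu^J-\frac{\ln m}\theta\le\mathbb EZ^J\le(1+\theta)\mathbb E\mu^J+\frac{\ln m}\theta.$$

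**Proof.** For $|u|\le1$, we have $\mathbb Ee^{uZ^j}\le e^{(e^u-1)\mu^j}\le e^{(u+u^2)\mu^j}$. By Jensen's inequality,
$$\mathbb E[uZ^J-(u+u^2)\mu^J]\le\ln\sum_{j=1}^m\mathbb Ee^{uZ^j-(u+u^2)\mu^j}\le\ln m.$$
Take $u=\theta$ and $u=-\theta$. ∎

### A.2 Proof of Proposition 2

Fix $k\in T$, $\delta\in(0,1)$ and an $m$-certificate $Q$ of the form in Lemma 9. Fix $\pi$ such that $p_s:=p_s(\pi)$ satisfies
$$kp_s\le(1-\delta)(\bar x_s-1)\quad\text{for all }s\in S.\tag{A.2}$$
Set $\theta:=\delta/4$, $\kappa:=\bar rc/(\theta k)$ and $N:=(1+\theta)k$. Take the following mutually independent random variables.

- *Requests* $\sigma_1,\dots,\sigma_k\in S\cup\{0\}$, with $\Pr(\sigma_t=s)=p_s(\pi)$.
- *Jump times* $\rho_s$ for $s\in S$, with $\Pr(\rho_s=t)=1/N$ for $t=1,\dots,k$, and $\rho_s=\infty$ otherwise.

For $t\le k+1$ and $B\subseteq\{1,\dots,t-1\}$, define
$$x_t(B):=\Big(\sum_{s\in S}(\bar x_s-1)\mathbb 1(\rho_s<t)1_s+\sum_{\tau\in B}1_{\sigma_\tau}\Big)\wedge\bar x,$$
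$$\Phi_t:=\min_{B\subseteq\{1,\dots,t-1\}}\Big\{Q_t(x_t(B))+\kappa\sum_{\tau\in B}(t-\tau)\Big\}.$$
The set $B$ contains the requests that are kept. The charge for their age resembles the rent-or-buy rule of [7]. Note that $\Phi_1=Q_1(0)$.

Fix $t\le k$ and write $Q_t(x)=\min_{j\le m}\{b^j-\langle a^j,x\rangle\}$. Let $B$ attain $\Phi_t$ and let $J$ index a hyperplane that is active at $x:=x_t(B)$, with ties broken by a fixed rule. Then $B$ and $J$ depend only on the *past*, by which we mean $\sigma_1,\dots,\sigma_{t-1}$ and the events $\{\rho_s<t\}$. Let $y:=x_{t+1}(B)$, and define
$$A^j:=\sum_{s\in S}p_sa_s^j,\qquad M_s^j:=\big|\{\tau<t\mid\sigma_\tau=s,\ \kappa(t-\tau)\le a_s^j\}\big|,\qquad M^j:=\sum_{s\in S}M_s^j.$$

*Step 1: the number of kept requests.* Removing $\tau$ from $B$ saves $\kappa(t-\tau)>0$. If $\sigma_\tau=0$, the state does not change. If $\sigma_\tau=s\in S$, the state becomes $x$ or $x-1_s$, so $Q_t$ rises by at most $a^J_s$. By optimality, every $\tau\in B$ therefore has $\sigma_\tau\in S$ and $\kappa(t-\tau)\le a^J_{\sigma_\tau}$. Hence $B$ contains at most $M_s^J$ requests for slot $s$, and $|B|\le M^J$.

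Each $M^j$ is a sum over $\tau$ of independent indicators and has mean at most $A^j/\kappa$. Lemma 10 gives
$$\kappa\,\mathbb EM^J\le(1+\theta)\mathbb EA^J+\frac{\kappa\ln m}\theta.\tag{A.3}$$

*Step 2: the effect of the jumps.* We have $y\ge x$. If $\rho_s=t$, then $x_s\le M_s^J$ and $y_s\ge\bar x_s-1$. With $G_s^j:=a_s^j(\bar x_s-1-M_s^j)_+\in[0,\bar rc]$, it follows that
$$Q_t(x)-Q_t(y)\ge\langle a^J,y-x\rangle\ge\sum_{s\in S}G_s^J\,\mathbb 1(\rho_s=t).$$
Given the past, the event $\rho_s=t$ has probability $\mathbb 1(\rho_s\ge t)/(N-t+1)$. Therefore
$$\mathbb E[Q_t(x)-Q_t(y)]\ge\frac1{N-t+1}\,\mathbb E\sum_{s\in S}G_s^J\,\mathbb 1(\rho_s\ge t).$$
Given the requests alone, all $G_s^j$ are constants, and the indicators $\mathbb 1(\rho_s\ge t)$ are independent with mean $(N-t+1)/N$. Apply Lemma 10 conditionally to the sums $\sum_sG^j_s\mathbb 1(\rho_s\ge t)/(\bar rc)$ to obtain
$$\mathbb E[Q_t(x)-Q_t(y)]\ge\frac{1-\theta}N\,\mathbb E\sum_{s\in S}G_s^J-\frac{\bar rc\ln m}{\theta(N-t+1)}.$$
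By (A.2), $\sum_sG_s^j\ge kA^j/(1-4\theta)-\bar rM^j$. Moreover, $N-t+1\ge\theta k$ and $(1+\theta)^3(1-4\theta)\le(1+\theta)^3(1-\theta)^4\le1-\theta$. Hence
$$\mathbb E[Q_t(x)-Q_t(y)]\ge(1+\theta)^2\,\mathbb EA^J-\frac{\bar r}k\,\mathbb EM^J-\frac{\kappa\ln m}\theta.\tag{A.4}$$

*Step 3: the Bellman inequality.* A slot can be full at $y$ only if $B$ contains a request for it, so at most $M^J$ slots are full. Each slot has $g_s(\pi)\le\bar rp_s\le\bar r(c-1)/k$. Use (3) at $y$ and bound the maximum in (A.1) from below by the average under $\pi$. Since $\sigma_t$ is independent of $y$,
$$\mathbb EQ_t(y)\ge g(\pi)-\frac{\bar r(c-1)}k\,\mathbb EM^J+\mathbb EQ_{t+1}(y\oplus\sigma_t).\tag{A.5}$$

*Step 4: summation.* We have $x_{t+1}(B\cup\{t\})=y\oplus\sigma_t$. The age charge of $B\cup\{t\}$ at time $t+1$ exceeds that of $B$ at time $t$ by $\kappa(|B|+1)$. Thus
$$\Phi_t-\Phi_{t+1}\ge Q_t(x)-Q_{t+1}(y\oplus\sigma_t)-\kappa(M^J+1).$$
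Insert (A.4) and (A.5), use $\bar rc/k=\theta\kappa$, and then apply (A.3):
$$\begin{aligned}\mathbb E[\Phi_t-\Phi_{t+1}]&\ge g(\pi)+(1+\theta)^2\,\mathbb EA^J-(1+\theta)\kappa\,\mathbb EM^J-\frac{\kappa\ln m}\theta-\kappa\\&\ge g(\pi)-\frac\kappa\theta\big((2+\theta)\ln m+\theta\big).\end{aligned}$$
Sum over $t=1,\dots,k$. Since $k\kappa/\theta=16\bar rc/\delta^2$ and $\theta\le1/4$,
$$Q_1(0)\ge kg(\pi)+\mathbb E\Phi_{k+1}-\frac{36\,\bar rc}{\delta^2}\ln(2m).\tag{A.6}$$
For $k=\bar t$, we have $\Phi_{k+1}=0$. Optimising over $\pi$ and $Q$ proves (i).

For (ii), recall that $Q_{k+1}\ge V_{k+1}$ and that $V_{k+1}$ is regular. For every $B\subseteq\{1,\dots,k\}$,
$$Q_{k+1}(x_{k+1}(B))\ge V_{k+1}(\bar x-\mathbf 1)-\bar r\sum_{\tau\in B}\mathbb 1(\sigma_\tau\ne0).$$
Adding the age charge and minimising over $B$ yields
$$\Phi_{k+1}\ge V_{k+1}(\bar x-\mathbf 1)-\bar r\,\big|\{\tau\le k\mid\sigma_\tau\ne0,\ \kappa(k+1-\tau)\le\bar r\}\big|.$$
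This set has expected size at most $(\bar r/\kappa)\sum_{s\in S}p_s\le\theta n$. Furthermore, mixing with the decision that closes all slots shows that
$$F_k((1-\delta)(\bar x-\mathbf 1))\ge(1-\delta)F_k(\bar x-\mathbf 1)\ge F_k(\bar x-\mathbf 1)-\delta\bar r(c-1)n.$$
Hence (A.6) implies
$$U(m)\ge F_k(\bar x-\mathbf 1)+V_{k+1}(\bar x-\mathbf 1)-\bar rcn\big(\delta+36\varepsilon_m^3/\delta^2\big).$$
If $4\varepsilon_m<1$, choose $\delta=4\varepsilon_m$, for which the last bracket equals $6.25\varepsilon_m$. Otherwise, the right-hand side of (6) is negative, because its first two terms sum to at most $\bar rcn$. ∎

### A.3 Proof of Proposition 4

We use the familiar linearisation of logit revenue, as in [16]. For all real $\zeta$ and $\gamma_s$, with sums taken over open slots,
$$\sum_sp_s(d)(r+d_s-\gamma_s)-\lambda\zeta=\lambda\,\frac{\sum_sv_s(d_s)(r+d_s-\gamma_s-\zeta)-\zeta}{1+\sum_sv_s(d_s)}.\tag{A.7}$$
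Let $\phi_s(u)$ be the maximum of $v_s(d_s)(r+d_s-u)$ over $d_s\in[\underline d,\bar d]\cup\{\infty\}$, where closing gives zero. Set $\zeta:=\max_dg(d)/\lambda$. With all $\gamma_s=0$, the left-hand side of (A.7) has maximum zero, so $\zeta=\sum_{s\in S}\phi_s(\zeta)$. Also $\zeta\le\bar r\bar v/(1+\bar v)$, so $\xi:=\bar r/(1+\bar v)\le\bar r-\zeta$.

For $\gamma_s\in[0,\xi]$ and every $d_s$, we claim that
$$v_s(d_s)(r+d_s-\gamma_s-\zeta)\le\phi_s(\zeta)-v_s(\bar d)\gamma_s.$$
For an open slot, this follows from $v_s(d_s)\ge v_s(\bar d)$. For a closed slot, it follows from $\phi_s(\zeta)\ge v_s(\bar d)(\bar r-\zeta)$. The numerator in (A.7) is thus at most $-\sum_{s\in S}v_s(\bar d)\gamma_s\le0$, and the denominator is at most $1+\bar v$. For all $d\in D$, we conclude that
$$g(d)-\sum_{s\in S}p_s(d)\gamma_s\le\lambda\zeta-\sum_{s\in S}q_s\gamma_s.\tag{A.8}$$

For integers $z$, define
$$\ell_{s,t}(z):=\xi\,\mathbb E\big(z+\mathrm{Bin}(\bar t+1-t,q_s)-\bar x_s\big)_+,\qquad Q_t(x):=(\bar t+1-t)\lambda\zeta-\sum_{s\in S'}\ell_{s,t}(x_s).$$
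Then $Q_{\bar t+1}=0$ on $X$. Each $\ell_{s,t}$ is convex, so on $\{0,\dots,\bar x_s\}$ it is a maximum of $\bar x_s$ affine functions. Hence $Q_t$ is a minimum of $\prod_{s\in S'}\bar x_s$ affine functions.

Fix $(x,t)\in X\times T$. Let $\gamma_s:=\ell_{s,t+1}(x_s+1)-\ell_{s,t+1}(x_s)\in[0,\xi]$ for $s\in S'$, and let $\gamma_s:=0$ otherwise. For $s\in S'$, conditioning on one binomial trial gives $\ell_{s,t}(x_s)=\ell_{s,t+1}(x_s)+q_s\gamma_s$. By (A.8),
$$(\mathcal TQ_{t+1})(x)\le Q_{t+1}(x)+\lambda\zeta-\sum_{s\in S}q_s\gamma_s=Q_t(x).$$
Thus $Q$ is an $m$-certificate, and $Q_1(0)$ is the right-hand side of (7). ∎

### A.4 Proof of Proposition 6(i)

*Concavity of $h$ in $\nu$.* If $\gamma\ge\bar r$, then $h(\gamma,\cdot)=0$. Let $\gamma<\bar r$ and write $\phi$ for the common function $\phi_s$. By (A.7), $\zeta:=h(\gamma,\nu)/\lambda$ satisfies
$$\zeta=\nu\,\phi(\zeta+\gamma).\tag{A.9}$$
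Here $\zeta=0$ for $\nu=0$ and $\zeta>0$ otherwise. Since $\phi$ vanishes on $[\bar r,\infty)$, we have $\zeta\in[0,\bar r-\gamma)$.

For $u<\bar r$, the function $\ln\phi(u)$ is the maximum over $d_s$ of the jointly concave function $\ln v(d_s)+\ln(r+d_s-u)$, and is therefore concave. So $1/\phi$ is positive, convex and non-decreasing. It follows that $\zeta\mapsto\zeta/\phi(\zeta+\gamma)$ is convex and strictly increasing on $[0,\bar r-\gamma)$. By (A.9), its inverse evaluated at $\nu$ is $h(\gamma,\nu)/\lambda$. Hence $h(\gamma,\cdot)$ is concave and non-decreasing.

*Concavity of $W_t$.* This extends the classical concavity in inventory [5], and we argue by backward induction. Let $\gamma_y:=W_{t+1}(y)-W_{t+1}(y+1)$ be non-decreasing in $y<nc$. Set $\gamma_{nc}:=\gamma_{nc-1}$, so that $W_t(y)=W_{t+1}(y)+h(\gamma_y,\nu(y))$ also holds at $y=nc$. The function $h$ is non-increasing and 1-Lipschitz in $\gamma$. For $0<y<nc$, this gives
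$$h(\gamma_{y+1},\nu(y+1))\le h(\gamma_y,\nu(y+1)),\qquad h(\gamma_{y-1},\nu(y-1))\le h(\gamma_y,\nu(y-1))+\gamma_y-\gamma_{y-1}.$$
The second difference of $W_{t+1}$ at $y$ is $\gamma_{y-1}-\gamma_y$. That of $W_t$ is therefore at most
$$h(\gamma_y,\nu(y-1))-2h(\gamma_y,\nu(y))+h(\gamma_y,\nu(y+1)).$$
This is non-positive, because $\nu(\cdot)$ is concave and $h(\gamma_y,\cdot)$ is concave and non-decreasing.

*Upper bound.* By concavity, $Q_t(x):=W_t(\langle\mathbf 1,x\rangle)$ is a minimum of $nc$ affine functions. A state with $y$ orders has at most $\nu(y)$ slots that are not full, so (9) implies (3). Thus $U(nc)\le W_1(0)$.

*Lower bound.* A state $x\ge\bar x-\mathbf 1$ with $y$ orders has exactly $\nu(y)$ slots that are not full. By symmetry and induction, $V_t(x)=W_t(y)$ at all such states.

Run an optimal policy of the pooled DP, with decisions $d^1,d^2,\dots$. Let $k$ be the step in which the number of orders reaches $y^*:=n(c-1)$, or $k:=\bar t$ if this never happens. Optional stopping gives
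$$W_1(0)=\mathbb E\Big[\sum_{t\le k}g(d^t)+V_{k+1}(\bar x-\mathbf 1)\Big].$$
Let $Y:=\sum_{t\le k}(1-p_0(d^t))$. For a fixed realisation, define $\pi$ as follows. Draw $t$ uniformly from $\{1,\dots,k\}$ and permute the entries of $d^t$ uniformly. If $Y>y^*$, replace the result with probability $1-y^*/Y$ by the decision that closes all slots. Then $kp_s(\pi)\le c-1$ for all $s\in S$. Since $\sum_{t\le k}g(d^t)\le\bar rY$,
$$F_k(\bar x-\mathbf 1)\ge\sum_{t\le k}g(d^t)-\bar r(Y-y^*)_+.$$
Apply (6) to each realisation and take expectations:
$$U(m)\ge W_1(0)-\bar r\,\mathbb E(Y-y^*)_+-7\varepsilon_m\bar rcn.$$
Let $Y'\le y^*$ be the number of orders up to step $k$. Then $Y'-Y$ is a stopped martingale whose increments have conditional variance at most $1-p_0(d^t)$. Hence $\mathbb E(Y'-Y)^2\le\mathbb EY=\mathbb EY'\le nc$. Using $c\ge2$, we obtain $\mathbb E(Y-y^*)_+\le\sqrt{nc}\le\varepsilon_mcn$. ∎

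### A.5 Proof of Proposition 6(ii)

Below, $n$ is large and $\eta_1,\eta_2,\eta_3$ are positive constants that depend only on $\bar r,c,\Lambda$ and $\omega_\pm$. We show that $W_1(0)-V_1(0)\ge\eta_3n$. The claim then follows for small enough $\eta$ from part (i) and $V_1(0)\le\bar rcn$, since $\varepsilon_m^3\le\eta+(\ln2)/n$.

*The cost of a closed slot.* Fix $t\in T$ and define $\gamma_y$ as in Section A.4. The last unit is sold with probability at most $\lambda\omega_+/n\le1/2$ per step. By concavity,
$$\gamma_y\le\gamma_{nc-1}=W_{t+1}(nc-1)\le\bar r\big(1-e^{-2\Lambda\omega_+}\big).$$
Offering all slots at the price $\bar d$ shows that
$$\zeta:=\frac{h(\gamma_y,n)}\lambda\ge\frac{\omega_-}{1+\omega_-}\,\bar re^{-2\Lambda\omega_+}=:\eta_1.$$
Suppose that $d$ closes $z$ slots. By (A.9), the numerator in (A.7), with every $\gamma_s$ equal to $\gamma_y$, is at most $(n-z)\zeta/n-\zeta=-z\zeta/n$. Therefore
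$$h(\gamma_y,n)-\big[g(d)-\gamma_y(1-p_0(d))\big]\ge\frac{\lambda\eta_1z}{n(1+\omega_+)}.\tag{A.10}$$

Run an optimal policy of the original DP. Let $y_t$ be the number of orders before step $t$ and $z_t$ the number of slots closed in step $t$. Accumulated revenue plus $W_t(y_t)$ is a supermartingale, by the upper bound in Section A.4. If $y_t\le n$, then $\nu(y_t)=n$, and its expected decrease is the left-hand side of (A.10). Hence
$$W_1(0)-V_1(0)\ge\frac{\lambda\eta_1}{n(1+\omega_+)}\,\mathbb E\sum_{t\in T}z_t\,\mathbb 1(y_t\le n).\tag{A.11}$$

*The number of closed slots.* Let $t_0:=\lfloor\bar t/(2+4\Lambda)\rfloor$. Then $2t_0\le\bar t$ and $\Lambda n/(4+8\Lambda)\le\lambda t_0\le n/4$. The number of orders in the first $2t_0$ steps is stochastically dominated by $\mathrm{Bin}(2t_0,\lambda)$. By Chebyshev's inequality, it exceeds $n$ with probability at most $2/n$.

In every step in which slot $s$ is open, it receives an order with conditional probability at least $q_s$. After $c$ orders it stays closed. So, with probability at least $\Pr(\mathrm{Bin}(t_0,q_s)\ge c)$, it is open in at most $t_0$ steps altogether, and hence closed in at least $t_0$ of the first $2t_0$ steps. By (8), this probability is at least $\eta_2$.

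The expectation in (A.11) is therefore at least $nt_0(\eta_2-2/n)$, and
$$W_1(0)-V_1(0)\ge\frac{\eta_1(\eta_2-2/n)}{1+\omega_+}\cdot\frac{\Lambda n}{4+8\Lambda}\ge\eta_3n.\qquad∎$$
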